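# Splicing Techniques in Grammar Induction: Unambiguous Grammars with Rules of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every unambiguous grammar over a known stock of constraints can be learned from one representative example per rule and a set of positive examples, however long its rules are. Neither normalization nor determinacy is assumed. A suitable set of $N^{O(s\log(m+2))}$ examples is enough, and so is every larger set of positive examples. Here $N$ measures the representative examples and the stock, $m$ is at most the number of rules per nonterminal, and $s$ bounds the number of daughters whose boundaries a single composition can hide. For fixed $s$ the algorithm runs in quasi-polynomial time. The exponent in the number of examples is optimal up to a constant factor. Without unambiguity, or without representative examples, exponentially many examples are needed.

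## 1 Introduction

Positive examples alone do not identify even the regular languages [Gol67], while fully annotated corpora are expensive. An intermediate form of supervision gives the learner one designated example of each rule, together with further positive examples that carry a category and a meaning. It is natural to ask which grammars can be learned in this way, and from how many examples.

Muresan [Mur05] studied the first question for Lexicalized Well-Founded Grammars (LWFGs). Her main theorem recovers a grammar from its representative examples and a sublanguage, provided that the grammar is *conform* to that sublanguage. Besides unambiguity, this requires that no rule can be generalized with a gain in coverage, and that every specialization step is determinate and loses coverage. The model was developed in [MR07, Mur12], and efficient algorithms under such assumptions appear in [Mur11]. The theorem of [Mur05] does not bound the size of the sublanguage, and conformity can be lost when correct examples are added. It also needs the further assumption that generalization never leaves the grammar lattice: two inequivalent grammars can be conform to the same data (Appendix A).

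Related results use queries. Regular languages of strings [Ang81] and of trees [BM04] can be learned from membership queries and a sample that exercises every transition of the minimal deterministic automaton. That automaton can be exponentially larger than an unambiguous grammar. A single Cartesian product of learnable concepts can be learned from membership queries and one positive example [CS19]. With equivalence queries as well, one can learn disjoint DNF formulas and multiplicity automata [BBB+00, HO06, MW15] and, given membership queries for nonterminals, grammars with boundedly many nonterminals per rule [Ang87].

In this paper we replace conformity by unambiguity alone, use no queries, and determine the number of examples needed. The rules may have any length, and the representative examples need not be minimal. As in [GM96, dlH97], the learner must succeed on every set of positive examples that contains a certain characteristic set. It returns a grammar with exactly the syntagmas of the target, and returns the target itself under a natural maximality condition. Two of our assumptions differ from those of [Mur05]: constraints are drawn from a known finite stock, and unambiguity is required of all syntagmas, not only of the observed ones.

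The key step shows that a wrong hypothesis already errs on an example spliced from logarithmically many known fragments. Logarithmic concentration of this kind is familiar in polynomial identity testing, where it is obtained by shifting the variables [ASS13]. We obtain it from the representative examples, by a parity argument, although different rules may cut a tree at different places.

Section 2 defines the grammars, and Section 3 describes their semantics by linear algebra. Section 4 proves the splicing theorem. Section 5 uses it to recover the semantics from positive examples. Section 6 recovers the rules, and proves the main theorem and the lower bounds. Section 7 concludes.

## 2 Lexicalized Well-Founded Grammars

A syntagma is a string paired with a semantic molecule, whose category names the nonterminal that derives it [Mur05]. We write it as $(A,u)$. Here $A$ is the category, and the *content* $u$ comprises the string and the rest of the molecule. We distinguish compositions that leave their arguments visible from those that need not.

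**Definition 1.** A *background* consists of the following.

1. A set of *atoms* and a finite set $\Gamma$ of binary *constructors*. A content is a finite binary tree with constructors at its inner nodes and atoms at its leaves.
2. A finite set $\mathcal O$ of *operations*. An operation of arity $k$ is a partial map from $k$-tuples of contents to atoms. Operations of arity $0$ are *lexical entries*. We let $s$ be the largest arity, or $1$ if all arities are $0$.
3. A well-order on contents, in which the arguments of a constructor or an operation precede the result.

The *parts* of a content are the content itself and, recursively, the arguments of every constructor or operation application that yields a part. Contents are stored with equal subtrees shared. We assume that operations are evaluated, and contents compared, in polynomial time. We also assume that the parts of a content, with all the applications that yield them, can be listed in polynomial time of degree $O(s)$. For concatenation this amounts to listing substrings and their splittings.

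**Definition 2.** A *slot* is either a nonterminal or an *operation slot* $o(B_1,\dots,B_k)$, where $o\in\mathcal O$ has arity $k$ and the $B_i$ are nonterminals. A *pattern* is a binary tree with constructors at its inner nodes and slots at its leaves. A *grammar* $G$ is a finite set of rules $A\to p$, where $p$ is a pattern, with at least one rule for each nonterminal. Its languages are the least sets satisfying

$$
\begin{aligned}
L(o(B_1,\dots,B_k))&=\{o(u_1,\dots,u_k)\mid u_i\in L(B_i),\ o(u_1,\dots,u_k)\text{ is defined}\},\\
L(c(p,p'))&=\{c(u,u')\mid u\in L(p),\ u'\in L(p')\},\\
L(A)&=\textstyle\bigcup_{A\to p}L(p).
\end{aligned}
$$

We put $L_\sigma(G)=\{(A,u)\mid u\in L(A)\}$. A rule $A\to B$, with $B$ a nonterminal, is a *chain rule*.

If nothing is known about the structure of molecules, we take $\Gamma=\emptyset$. An LWFG rule $A\to B_1,\dots,B_k\colon\Phi$ then becomes $A\to o_\Phi(B_1,\dots,B_k)$, where $o_\Phi$ composes the daughters and checks $\Phi$. In this case $s$ is the rule length. At the other extreme, meanings are functor–argument trees over the words, and rules look like $\mathit{VP}\to c(c(V,\mathit{NP}),\mathit{NP})$. Then $s=1$ for rules of any length. A content still shows neither the categories of its subtrees nor where one rule ends and the next begins. We make no use of a start symbol or of an ordering of the nonterminals.

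**Definition 3.** A grammar is *unambiguous* if distinct rules $A\to p$ and $A\to p'$ always have $L(p)\cap L(p')=\emptyset$. A *representative example set* $E_R$ consists of one syntagma $(A,u)$ with $u\in L(p)$ for each rule $A\to p$. We call $u$ the *representative* of the rule. A *sublanguage* is any finite subset of $L_\sigma(G)$.

As in [Mur05], unambiguity concerns only the choice of the rule. One operation slot may produce an atom in many ways.

From now on $G$ is an unambiguous grammar with a representative example set $E_R$. The learner receives the background, $E_R$, and a sublanguage $E$. We use three parameters:

- $N$ is $|\Gamma|+|\mathcal O|$ plus the total number of nodes in the representatives, which are written without sharing.
- $m$ is the largest number of non-atomic representatives with the same category.
- $n\ge N$ is the length of the whole input.

There are at most $N^{s+1}$ slots. A right-hand side has no more nodes than its representative. Each nonterminal has at most $m$ rules with a constructor at the root.

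## 3 Linear Semantics of LWFGs

All linear algebra is over the two-element field $\mathbb F_2$. For a pattern $p$, let $F_p$ be the indicator function of $L(p)$. A *context* $\kappa$ is a tree with one hole $\square$, and $\kappa[y]$ is the result of filling the hole with $y$. For an atom $a$, let $\theta(a)$ be the vector of the values $F_\beta(a)$, where $\beta$ ranges over all operation slots.

**Lemma 1.** *The chain rules of $G$ form no cycle, and for every nonterminal $A$,*

$$F_A=\sum_{A\to p}F_p. \tag{1}$$

*Proof.* Equation (1) expresses a disjoint union. The nonterminals on a cycle would have equal languages. Every rule generates something, so by unambiguity the rules of the cycle would be their only rules. Their languages would then be empty, a contradiction. □

**Lemma 2.** *The functions $y\mapsto F_\beta(\kappa[y])$, for all slots $\beta$ and contexts $\kappa$, span a space of dimension at most $D=N+N^{s+1}$. For every pattern $p$ and context $\kappa$, the function $a\mapsto F_p(\kappa[a])$ on atoms is linear in $\theta(a)$.*

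*Proof.* Let $\mathcal V_p$ be spanned by the $F_{p'}$, where $p'$ is a slot, a subpattern of $p$, or a subpattern of a right-hand side. By Lemma 1, it is already spanned by those $F_{p'}$ for which $p'$ is an operation slot or has a constructor at the root.

Compose such a function with $y\mapsto c(y,u)$ or $y\mapsto c(u,y)$. An operation slot gives zero. A pattern $c'(p_1,p_2)$ gives a scalar multiple of $F_{p_1}$ or $F_{p_2}$. Hence $\mathcal V_p$ is closed under composition with contexts.

The space $\mathcal V_\beta$ is the same for all slots $\beta$, and has dimension at most $D$. This proves the first claim. The second follows because patterns with a constructor at the root generate no atoms. □

Let $\Lambda$ be a finite set of atoms that contains all leaves of the representatives. Let $T_\Lambda$ be the set of contents with leaves in $\Lambda$. Our intermediate hypotheses are multiplicity tree automata [BR82] with one output for each slot.

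**Definition 4.** An *automaton* $W$ over $\Lambda$ consists of a finite-dimensional space $V$, vectors $\mu(a)\in V$ for $a\in\Lambda$, bilinear maps $\mu_c\colon V\times V\to V$ for $c\in\Gamma$, and a linear functional $\lambda_\beta$ for each slot $\beta$. We put

$$\mu(c(y,y'))=\mu_c(\mu(y),\mu(y')),\qquad W_\beta(y)=\lambda_\beta(\mu(y)).$$

The automaton is *correct on* a set of trees if $W_\beta=F_\beta$ on that set for all slots $\beta$.

A context $\kappa$ over $\Lambda$ defines a linear map $\mu(\kappa)$, with $\mu(\kappa[y])=\mu(\kappa)\mu(y)$. We use two standard constructions [BR82, Sei90].

First, the pointwise sum and product of functions computed by automata are computed by the direct sum and the tensor product of the automata.

Second, one can find in polynomial time at most $\dim V$ *spanning trees*, whose vectors span all the $\mu(y)$. To do so, repeatedly add an atom, or a constructor applied to two earlier trees, whose vector lies outside the current span. Each spanning tree has at most $\dim V$ distinct subtrees. Evaluating a function of the automaton on these trees decides whether it is zero, and gives a nonzero point if there is one.

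## 4 Representative Examples as Test Sets

This section builds a small set on which any incorrect automaton $W$ must err. Nodes are addressed by words over $\{0,1\}$, and $y|_\pi$ is the subtree of $y$ at address $\pi$. Let $U$ be the set of all addresses that occur in representatives. It contains all addresses of right-hand sides.

**Definition 5.** The *fragments* of $W$ are of three kinds.

1. The trees in a set $Z$, which consists of $\Lambda$, the spanning trees, and all subtrees of representatives.
2. For each nonempty suffix $\eta$ of an address in $U$, the contexts in a set $Z_\eta$. All of them have their hole at $\eta$. The set $Z_\eta$ contains every context obtained from a subtree of a representative by putting a hole at $\eta$. It also contains at most $(\dim V)^2$ contexts whose maps span the maps of all contexts over $\Lambda$ with hole at $\eta$.
3. The trees $c(\square,\square)$ with two holes, for $c\in\Gamma$.

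The spanning contexts are found by induction on $|\eta|$, starting from $\square$. A context with hole at $0\eta$ has the form $c(\kappa,y)$, and its map is bilinear in $\mu(\kappa)$ and $\mu(y)$. It therefore suffices to combine the spanning contexts for $\eta$ with the spanning trees, and to extract a basis. The case $1\eta$ is symmetric.

**Definition 6.** Let $d=3+\lceil 40\log_2(m+1)\rceil$. The *test set* $Q(W)$ consists of all subtrees of the trees in $T_\Lambda$ that can be assembled by plugging together at most $d$ fragments.

If $|\Lambda|$ and $\dim V$ are $N^{O(s)}$, then there are $N^{O(s)}$ fragments. In that case $Q(W)$ has $N^{O(sd)}$ members, each with $N^{O(s)}$ distinct subtrees.

We extend $W$ from slots to patterns by

$$W_p(y)=\prod_{\rho\text{ an address of }p} f_\rho(y). \tag{2}$$

If $p$ has a constructor at $\rho$, then $f_\rho(y)$ indicates whether $y$ has the same constructor there. If $p$ has the slot $\beta$ at $\rho$, then $f_\rho(y)=W_\beta(y|_\rho)$. In both cases the factor is $0$ if $y$ has no node at $\rho$. The same formula, with $F_\beta$ in place of $W_\beta$, gives $F_p$. Formula (2) has the following consequence.

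> **(L)** Suppose that $p$ has a slot at a prefix of $\pi$, possibly $\pi$ itself. When the rest of $y$ is fixed, $W_p(y)$ is a linear function of $\mu(y|_\pi)$.

Indeed, the factor of that slot is linear in $\mu(y|_\pi)$, and no other factor depends on $y|_\pi$.

The failure of $W$ to satisfy (1) is measured by

$$h_A=W_A+\sum_{A\to p}W_p .$$

**Definition 7.** A *tiling* of a tree is a partition of its nodes into connected *tiles*, each of which is a fragment and has its top node at an address in $U$. The holes of a tile are the places where other tiles are attached below it.

**Lemma 3.** *If $h_A$ is not identically zero on $T_\Lambda$, then $h_A(y)=1$ for some tree $y$ that has a tiling.*

*Proof.* Let $h_A(y)=1$, and let $\pi$ be an address of $y$ that is maximal in $U$ under the prefix order. No right-hand side has an inner node at $\pi$, so each has a slot at a prefix of $\pi$. By (L), we can replace $y|_\pi$ by a spanning tree and keep $h_A(y)=1$. We do this for each such $\pi$ in turn, and make these spanning trees tiles.

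If one child of an address is in $U$, so is the other. Hence every remaining node has its address in $U$. It is an atom or a constructor, and forms a tile by itself. □

The next lemma is a counting argument of the kind used in tree contraction [MR85].

**Lemma 4.** *A tree tiled by $k\ge2$ tiles contains $t\ge k/8$ disjoint pieces, each a union of at least two tiles, such that every piece is either a subtree or a context with another piece below its hole.*

*Proof.* The tiles form a rooted tree in which each has at most two children. Let $k_2$ tiles have two children, so that $k_2+1$ have none. Call an edge *good* if its lower tile has no child, or if both its tiles have exactly one child.

Every other edge touches a tile with two children. Thus the number $g$ of good edges satisfies $g\ge k-1-3k_2$. Also $g\ge k_2+1$, and so $4g\ge k$.

Each tile meets at most two good edges, so the good edges form paths. We can therefore select at least $k/8$ of them with no common tile. The two tiles of a selected edge form a subtree or a context, which we take as a piece. Finally, each context with no piece below its hole is enlarged to the whole subtree at its top node. The pieces remain disjoint. □

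**Theorem 1.** *If $W$ is correct on $Q(W)$, then it is correct on $T_\Lambda$.*

*Proof.* Let $\beta$ be an operation slot. Then $W_\beta$ is correct on $\Lambda$, and vanishes on $c(z,z')$ for all spanning trees $z,z'$. By bilinearity it vanishes on all non-atomic trees, so $W_\beta=F_\beta$.

It remains to show that every $h_A$ vanishes. The equality $W_A(y)=F_A(y)$ then follows from Lemma 1, by induction on $y$ and, for fixed $y$, along the chain rules.

The set $Q(W)$ is closed under subtrees, so $W_p=F_p$ on it for every pattern $p$. Therefore $h_A$ vanishes on $Q(W)$, and

$$W_p(u)=1\quad\text{if $u$ is the representative of the rule }A\to p. \tag{3}$$

Suppose that $h_A\ne0$. By Lemma 3, we can choose a tiled tree $y$ with $h_A(y)=1$ and with the least possible number $k$ of tiles. Since $y\notin Q(W)$, we have $k>d$.

*Splicing.* Take the pieces $P_1,\dots,P_t$ of Lemma 4, with top addresses $\pi_1,\dots,\pi_t$. Put $Y_i=Z$ if $P_i$ is a subtree. If $P_i$ is a context, its hole is at an address $\pi_i\eta\in U$, and we put $Y_i=Z_\eta$.

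For $z_i\in Y_i\cup\{P_i\}$, let $y[z_1,\dots,z_t]$ be the result of replacing each $P_i$ by $z_i$. A replacement leaves all other pieces and tiles at their addresses. If some $z_i$ belongs to $Y_i$, the resulting tree has a tiling with fewer than $k$ tiles, so $h_A$ vanishes on it. In particular $P_i\notin Y_i$.

For subsets $R_i\subseteq Y_i$ and a function $g$ on trees, define

$$\langle g\rangle=\sum_{z_1\in R_1\cup\{P_1\}}\cdots\sum_{z_t\in R_t\cup\{P_t\}} g(y[z_1,\dots,z_t]).$$

We have just shown that

$$\langle h_A\rangle=1\quad\text{for every choice of }R_1,\dots,R_t. \tag{4}$$

*A random choice.* By Definition 5, there is a set $R_i^0\subseteq Y_i$ with $\sum_{z\in R_i^0}\mu(z)=\mu(P_i)$. Choose the $R_i$ independently. With probability $1/2$ take $R_i=R_i^0$, and otherwise take a uniformly random subset of $Y_i$.

Fix a rule $A\to p$ with a constructor at the root. We divide the pieces into three classes.

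1. $P_i$ is *covered* if $p$ has a slot at a prefix of $\pi_i$. By (L), for fixed $z_j$ with $j\ne i$, the value $W_p(y[z_1,\dots,z_t])$ is linear in $\mu(z_i)$. Hence $R_i=R_i^0$ forces $\langle W_p\rangle=0$.

2. $P_i$ is *exposed* if $\pi_i$ is an inner address of $p$, and either $P_i$ is a subtree or its hole is at an address of $p$. Consider the factors of (2) whose addresses extend $\pi_i$ but do not extend the address of the hole, if there is one. No slot of $p$ lies strictly above $\pi_i$ or strictly above the hole. Consequently these factors depend only on $z_i$, and the other factors do not depend on $z_i$.

   Call their product $g_i(z_i)$. Then $\langle W_p\rangle$ is a multiple of
   $$g_i(P_i)+\sum_{z\in R_i}g_i(z).$$
   The corresponding subtree or context of the rule's representative belongs to $Y_i$, and $g_i$ equals $1$ on it by (3). For a uniformly random $R_i$, the displayed sum is therefore zero with probability $1/2$.

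3. Otherwise $P_i$ is *crossing*. It is then a context whose hole lies strictly below a slot of $p$.

Every piece below the hole of a crossing piece is covered. So no crossing piece lies below the hole of another, and the subtrees below their holes are disjoint. By Lemma 4, each of these subtrees contains a piece, which is covered. Thus at least $t/2$ pieces are covered or exposed.

Each such piece gives an event that depends only on $R_i$, has probability at least $1/4$, and forces $\langle W_p\rangle=0$. Hence

$$\Pr[\langle W_p\rangle\ne0]\le(3/4)^{t/2}.$$

*Conclusion.* There are at most $m$ such rules. The remaining summands of $h_A$, including $W_A$, add up to a single linear functional of $\mu(y)$. The argument for covered pieces applies to this functional at every piece, so it obeys the same bound. By (4),

$$1\le(m+1)(3/4)^{t/2}.$$

This gives $k\le8t\le16\log_{4/3}(m+1)<d$, a contradiction. □

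## 5 Recovering the Grammar Semantics

We first let the learner ask for values $F_\beta(y)$, and remove these questions at the end of the section. The next lemma is the learning method of [BBB+00, HO06, MW15], with Theorem 1 in place of equivalence queries.

**Lemma 5.** *If $|\Lambda|=N^{O(s)}$, a deterministic procedure $\mathrm{Fit}(\Lambda)$ finds an automaton of dimension at most $D$ that is correct on $T_\Lambda$. It uses $N^{O(sd)}$ steps and questions, and each question concerns a tree with $N^{O(s)}$ distinct subtrees.*

*Proof.* An *experiment* is a function $e(y)=F_\beta(\kappa[y])$, given by $\beta$ and $\kappa$. The procedure keeps trees $x_1,\dots,x_r$ and experiments $e_1,\dots,e_r$ for which the matrix $(e_i(x_j))$ is invertible. Initially $r=0$.

Let $\nu(y)\in\mathbb F_2^r$ be the unique vector with $e_i(y)=\sum_j\nu_j(y)e_i(x_j)$ for all $i$. The current automaton has $V=\mathbb F_2^r$, with unit vectors $\mathbf v_j$, and

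$$\mu(a)=\nu(a),\qquad \mu_c(\mathbf v_i,\mathbf v_j)=\nu(c(x_i,x_j)),\qquad\lambda_\beta(\mathbf v_j)=F_\beta(x_j).$$

If it is correct on its test set, we return it and apply Theorem 1. Otherwise we have an *error*, that is, a pair $(y,e)$ with $e(y)\ne\sum_j\mu_j(y)e(x_j)$. Initially its experiment has $\kappa=\square$.

Suppose $y=c(y',y'')$. If $y'$ forms an error with $e(c(\square,y''))$, or $y''$ forms one with some $e(c(x_i,\square))$, we pass to that error and continue. If neither holds, then

$$e(y)=\sum_{i,j}\mu_i(y')\mu_j(y'')\,e(c(x_i,x_j)).$$

On the other hand, $\mu(y)=\sum_{i,j}\mu_i(y')\mu_j(y'')\,\nu(c(x_i,x_j))$. So some tree $x=c(x_i,x_j)$ satisfies

$$e(x)\ne\sum_l\nu_l(x)e(x_l). \tag{5}$$

If the descent reaches an atom $x$, then (5) holds for that atom.

By (5), adding $x$ and $e$ keeps the matrix invertible. By Lemma 2, this happens at most $D$ times. Each $x_j$ is an atom or a constructor applied to two earlier trees, and a descent is no longer than the height of a test tree. The bounds follow from the bounds on $Q(W)$. □

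There may be infinitely many atoms, but few of them are needed.

**Definition 8.** Let $\tau(a)=\theta(a)\otimes\theta(a)$. An atom $a$ is *new* for $\Lambda$ if $\tau(a)$ lies outside the span of $\{\tau(b)\mid b\in\Lambda\}$. The set $\Lambda$ is *complete* if no atom is new for it.

If $a\notin\Lambda$ is not new, we choose $J\subseteq\Lambda$ with $\tau(a)=\sum_{b\in J}\tau(b)$, and extend $W$ by $\mu(a)=\sum_{b\in J}\mu(b)$.

**Lemma 6.** *If $W$ is correct on $T_\Lambda$, its extension is correct on every content with no new leaf. If $\Lambda$ is complete, then for all patterns $p,p'$ we have $L(p)\subseteq L(p')$ iff $L(p)\cap T_\Lambda\subseteq L(p')$.*

*Proof.* By Lemma 2, the product $F_p(\kappa[a])F_{p'}(\kappa[a])$ is linear in $\tau(a)$. Thus, for $a$ and $J$ as above,

$$(F_pF_{p'})(\kappa[a])=\sum_{b\in J}(F_pF_{p'})(\kappa[b]).$$

Taking $p'=p$ gives the same identity for $F_p$. Apply it to one leaf at a time. Since $\mu$ is multilinear in the vectors of the leaves, the first claim follows.

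The function $F_p+F_pF_{p'}$ is the indicator of $L(p)\setminus L(p')$. When $\Lambda$ is complete, the identities write each of its values as a sum of its values on $T_\Lambda$. This proves the second claim. □

We now replace the questions by inspection of $E$. For a nonterminal $B$, a *witness* for $y\in L(B)$ is the example $(B,y)$. A witness for $y\in L(o(B_1,\dots,B_k))$ is a list of examples $(B_i,u_i)$ with $o(u_1,\dots,u_k)=y$.

**Procedure** `semantics_recovery`$(E_R,E)$

```
Λ ← the leaves of the representatives
X ← all parts of all atoms o(u1,…,uk), where o is an operation
    and u1,…,uk are contents of examples in E
loop
    W ← Fit(Λ), answering a question by 1 iff E contains a witness
    scan X in increasing order for an atom that is new for Λ
    if there is none then return (Λ, W)
    add the first such atom to Λ
```

If $W$ is correct on $T_\Lambda$, the scan needs no further questions. The vectors $\theta(b)$ for $b\in\Lambda$ are read from $W$. Suppose the scan reaches an atom $a$ without having met a new atom. The arguments of all applications that yield $a$ have already been scanned, and so have their leaves. By Lemma 6, the extended automaton tells which nonterminals generate these arguments. This determines $\theta(a)$. Gaussian elimination then either shows that $a$ is new or extends $W$ to $a$.

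**Theorem 2.** *There are a set $C_1\subseteq L_\sigma(G)$ of $N^{O(sd)}$ examples, a complete set $\Lambda$ of $N^{O(s)}$ atoms, and an automaton $W$ of dimension at most $D$ that is correct on $T_\Lambda$, with the following property. For every sublanguage $E\supseteq C_1$, the procedure returns this pair $(\Lambda,W)$ in time $n^{O(s)}N^{O(sd)}$.*

*Proof.* Consider the ideal run, in which all questions receive true answers, and each round adds the least of all new atoms until none is left. It does not depend on $E$. Every added atom raises the dimension of the span of $\tau(\Lambda)$, so at most $N^{2s+2}$ atoms are added.

Put into $C_1$ one witness for every positive answer of this run. Each added atom $a$ has $\theta(a)\ne0$, so it belongs to the language of an operation slot. Put one witness for this fact into $C_1$ as well. A witness has at most $s$ examples, so $|C_1|=N^{O(sd)}$ by Lemma 5.

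Now let $C_1\subseteq E\subseteq L_\sigma(G)$. Every positive answer of the ideal run has a witness in $E$, and no negative answer can have one. The least new atom of each round belongs to $X$, so the scan finds it. By induction the actual run coincides with the ideal run. Building $X$, scanning it, and searching for a witness each take time $n^{O(s)}$. □

## 6 Grammar Induction

Fix the pair $(\Lambda,W)$ of Theorem 2. For a pattern $p$, the function $F_p$ on $T_\Lambda$ is computed by adding to $W$ one coordinate for each inner node of $p$. By Lemma 6, testing whether $F_p+F_pF_{p'}$ vanishes on $T_\Lambda$ decides whether $L(p)\subseteq L(p')$. For patterns with at most $N$ nodes this takes time $N^{O(s)}$.

The learner can thus check any proposed rule. There are exponentially many patterns, however, so we let short tuples of examples propose them.

Consider the slots $\beta$ with $L(\beta)\cap T_\Lambda\ne\emptyset$. They include all slots used by $G$. For each of them, compute a tree $a_\beta$ in this intersection. Compute a second tree $b_\beta$ in it by testing the sum of $F_\beta$ and the indicator of $a_\beta$. That indicator has an automaton with one coordinate for each distinct subtree of $a_\beta$. If there is no second tree, call $\beta$ *thin* and put $b_\beta=a_\beta$.

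Let $q=1+\lceil\log_2(N^{s+1}+1)\rceil$. Assign to the slots distinct nonzero *codewords* in $\{0,1\}^q$, all beginning with $0$. All these choices are made deterministically from $(\Lambda,W)$.

**Definition 9.** The *signature* of a slot $\beta$ is the $q$-tuple obtained from its codeword by writing $a_\beta$ for $0$ and $b_\beta$ for $1$. The signature of $c(p,p')$ is obtained by applying $c$ entrywise to the signatures of $p$ and $p'$.

To *decode* a $q$-tuple of contents, return the first slot with this signature, if there is one. Otherwise, if all entries have the same constructor $c$ at the root, decode the tuples of left and of right subtrees, and combine the results with $c$. In all other cases, fail.

**Lemma 7.** *Let $p$ be a subpattern of a right-hand side. Decoding its signature gives a pattern $p'$ with $L(p')=L(p)$ and with no more nodes than $p$.*

*Proof.* We use induction on $p$. If its signature is not that of a slot, then $p$ has a constructor at the root, and the induction hypothesis applies to both children. So suppose that $p$ has the signature of a slot $\beta$.

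If this tuple is constant, then $\beta$ and all slots of $p$ are thin. Both $L(p)$ and $L(\beta)$ then meet $T_\Lambda$ in exactly $\{a_\beta\}$. They are equal by Lemma 6.

Otherwise $p$ contains a slot $\gamma$ that is not thin. Wherever the codeword of $\beta$ has two equal bits, the tuple has equal entries, and so the codeword of $\gamma$ has equal bits. Both codewords are nonzero and begin with $0$. Hence they coincide, and $\gamma=\beta$. The first entry $a_\beta$ thus has $a_\beta$ as its subtree at the address of $\gamma$. That address must be the root, so $p=\beta$. □

The *candidates* are all slots, together with the patterns obtained as follows. Take a $q$-tuple of contents from $E$ with a common root constructor $c$. Decode its left and right tuples, and combine the results with $c$. Abandon the attempt as soon as the pattern exceeds $N$ nodes.

A candidate $p$ is *admissible* for $(A,u)\in E_R$ if $u\in L(p)\subseteq L(A)$ and $p$ is not a nonterminal with the same language as $A$.

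**Algorithm 1:** Induce$(E_R,E)$

```
(Λ, W) ← semantics_recovery(E_R, E)
compute the signatures and the candidates
H ← ∅
foreach (A,u) in E_R do
    foreach inclusion-maximal language of a candidate admissible for (A,u) do
        p ← the first admissible candidate with this language
        add A' → p to H for every nonterminal A' with L(A') = L(A)
return H
```

Different grammars can have the same syntagmas and the same representative examples, so the target itself cannot always be singled out. The following condition suffices.

**Definition 10.** The grammar $G$ is *saturated* w.r.t. $E_R$ if distinct nonterminals have distinct languages and, for every rule $A\to p$ with representative $u$, every pattern $p'\notin\{p,A\}$ with $u\in L(p')\subseteq L(A)$ satisfies $L(p')\subsetneq L(p)$.

**Theorem 3.** *Let $G$ be any unambiguous grammar, and let $E_R$ be any representative example set of $G$. There is a set $C\subseteq L_\sigma(G)$ with*

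$$|C|\le N^{O(s\log(m+2))}$$

*such that, for every sublanguage $E\supseteq C$, Induce$(E_R,E)$ returns in time $n^{O(s\log N)}$ a grammar $H$ with $L_\sigma(H)=L_\sigma(G)$. If $G$ is saturated w.r.t. $E_R$, then $H=G$.*

*Proof.* For every rule $A\to p$ and every entry $v$ of the signature of $p$, we have $v\in L(p)$. Let $C$ consist of $C_1$ and these at most $qN$ examples $(A,v)$.

Let $E\supseteq C$. By Theorem 2, the algorithm computes the fixed pair $(\Lambda,W)$, and hence the fixed signatures. A right-hand side that is a slot is itself a candidate. By Lemma 7, any other right-hand side has the same language as a candidate with a constructor at the root.

Below, $L$ always refers to $G$. Every rule $A\to p$ of $H$ satisfies $L(p)\subseteq L(A)$. The languages of $G$ are therefore closed under the rules of $H$, and $L_\sigma(H)\subseteq L_\sigma(G)$.

Conversely, let $v\in L(A)$. We show that $(A,v)\in L_\sigma(H)$ by induction on $v$ in the well-order and, for fixed $v$, by induction on $L(A)$ under strict inclusion.

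Starting from $A$, follow chain rules of $G$ that preserve the language for as long as possible. By Lemma 1 this ends at some $A^*$, with $L(A^*)=L(A)$. Some rule $A^*\to p$ has $v\in L(p)$, and $p$ is not a nonterminal with language $L(A)$. Hence a candidate with language $L(p)$ is admissible for the representative example of this rule. It follows that $H$ has a rule $A\to p'$, where $p'$ is admissible for that example and $v\in L(p')$.

If $p'$ is a nonterminal, then $L(p')\subsetneq L(A)$, and the inner induction applies. Otherwise, $v\in L(p')$ follows from syntagmas of $G$ whose contents precede $v$, and the outer induction applies. Thus $L_\sigma(H)=L_\sigma(G)$.

Suppose that $G$ is saturated, and consider a rule $A\to p$. As above, a candidate with language $L(p)$ is admissible for its representative example. By Definition 10 this candidate is $p$, and every other admissible candidate has a strictly smaller language. So this example contributes exactly the rule $A\to p$, and $H=G$.

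Finally, $d=O(\log(m+2))$, $m\le N$ and $q=O(s\log N)$. There are at most $N^{s+1}+|E|^q$ candidates. Computing one, or comparing two, takes time $n^{O(s)}$. Together with Theorem 2, this gives the bounds. □

When all operations are lexical entries, each example in $C$ has $N^{O(1)}$ distinct subtrees, with lexical entries as leaves. The total size of $C$ is then $N^{O(\log(m+2))}$ as well. For general operations the theorem bounds the number of examples, but not the length of the atoms in them.

We turn to lower bounds. They hold for every deterministic learner, whatever its running time and the form of its hypotheses. Call $C\subseteq L_\sigma(G)$ *characteristic* for a learner if, on every sublanguage containing $C$, its output describes exactly $L_\sigma(G)$. We use the usual argument on unions of characteristic sets [GM96, dlH97].

**Lemma 8.** *Let $G_1,\dots,G_M$ satisfy $L_\sigma(G_i)=\mathcal L\setminus\{\sigma_i\}$ for distinct $\sigma_i\in\mathcal L$. Suppose that the learner's input, apart from the sublanguage, is the same for all of them. If $C_i$ is characteristic for $G_i$ for each $i$, then some $C_i$ has at least $(M-1)/2$ members.*

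*Proof.* We may assume that all $C_i$ are finite. Let $i\ne j$. If $\sigma_j\notin C_i$ and $\sigma_i\notin C_j$, then $C_i\cup C_j$ is a sublanguage of both grammars. The output on it would have to describe both, which is impossible. Hence $\sum_i|C_i|\ge\binom M2$. □

**Theorem 4.**

1. *For all $s,\ell\ge1$ and $K\ge2^\ell$, there is a family of unambiguous grammars with a common $E_R$, and with parameters $s$, $m=2^\ell$ and $N=O(K^2)$, on which every learner needs a characteristic set of at least $(K^{s\ell}-1)/2$ examples. As $K$ grows, this is $N^{\Omega(s\log m)}$.*
2. *If $E_R$ is withheld, or if ambiguity is allowed, then there are families of grammars of size $O(k^2)$, with $s=1$, on which every learner needs at least $(2^k-1)/2$ examples.*

*Proof.* We use one constructor $c$ and a lexical entry $\#$. Write $[p_1,\dots,p_j]$ for $c(p_1,c(p_2,\dots c(p_j,\#)\dots))$.

(1) Let the digits be $0,\dots,K+1$, and let $\Omega=\{<,=,>\}$. There is a lexical entry $(a,f,f')$ for every digit $a$ and all $f,f'\in\Omega$. The only other operation $o$ has arity $s$ and checks agreement. It is defined on entries $(a_i,f_i,f'_i)$, $1\le i\le s$, when $f_1$ is "$=$" and $f'_i=f_{i+1}$ for all $i<s$. It returns the atom $a_1\cdots a_s$.

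For $1\le b\le K$ and nonempty $I\subseteq\Omega$, let the nonterminal $B_{b,I}$ have one rule for each entry $(a,f,f')$ that satisfies these conditions:

- $f'\in I$;
- if $f$ is "$=$", then $f'$ is the result of comparing $a$ with $b$;
- otherwise $f'=f$.

For $y=b_1\cdots b_s\in\{1,\dots,K\}^s$, the slot

$$\beta(y,I)=o(B_{b_1,\Omega},\dots,B_{b_{s-1},\Omega},B_{b_s,I})$$

generates exactly the $s$-digit words whose lexicographic comparison with $y$ lies in $I$.

Fix a tuple $Y=(y_1,\dots,y_\ell)$ of such words. The remaining rules adapt the cyclic pseudo unique sink orientation of Bosshard and Gärtner [BG17, Lemmas 4 and 7]. For $v\in\mathbb F_2^\ell$, with $v_{\ell+1}=v_1$, consider the equations

$$v_1=v_2+1,\qquad v_i=v_{i+1}\quad(2\le i\le\ell). \tag{6}$$

The grammar $G_Y$ has one rule $S\to[\beta(y_1,I_1),\dots,\beta(y_\ell,I_\ell)]$ for each $v$. The set $I_i$ contains "$<$" iff $v_i=0$, contains "$>$" iff $v_i=1$, and contains "$=$" iff $v$ satisfies the $i$-th equation.

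A list $[x_1,\dots,x_\ell]$ of $s$-digit words is generated by the rule for $v$ iff, for every $i$:

- $x_i<y_i$ implies $v_i=0$;
- $x_i>y_i$ implies $v_i=1$;
- $x_i=y_i$ implies the $i$-th equation.

If some $x_i\ne y_i$, these conditions have exactly one solution, found by going backwards around the cycle from $i$. If all $x_i=y_i$ they have none, since the equations (6) sum to $0=1$. Thus $G_Y$ is unambiguous, and $S$ generates every list except $[y_1,\dots,y_\ell]$.

As representative of the rule for $v$, take the list whose $i$-th word consists of zeros if $v_i=0$, and of digits $K+1$ if $v_i=1$. It does not depend on $Y$, and neither do the lexical rules. We have $m=2^\ell$ and $N=O(K^2+\ell2^\ell)=O(K^2)$. Lemma 8 applies with $M=K^{s\ell}$.

(2) Take the lexical entries $0,1,2$, and a nonterminal for each nonempty set of them. For $Y\in\{1,2\}^k$, we give $S$ exactly $k$ rules, each a list of $k$ such nonterminals. Rule $i$ requires a letter different from $Y_i$ in position $i$.

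In the first family, rule $i$ also requires $Y_j$ in each position $j<i$, and leaves the later positions free. These grammars are unambiguous.

In the second family, rule $i$ leaves all other positions free. These grammars are ambiguous, but they have a common $E_R$: the representative of rule $i$ has $0$ in position $i$ and $1$ elsewhere.

In both families $S$ generates all lists of $k$ letters except $Y$. Lemma 8 applies with $M=2^k$, to the first family without $E_R$ and to the second with $E_R$. □

## 7 Conclusions

One representative example per rule makes every unambiguous grammar over a known background learnable from positive data, without normalization, determinacy, or a bound on rule length. In the worst case, $N^{\Theta(s\log m)}$ examples are necessary and sufficient for $m\ge2$. The exponent is thus governed by the number of daughters that one composition hides and by the logarithm of the number of competing rules. Without the representative examples, or without unambiguity, the number of examples is exponential in the rule length even for $s=1$.

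Our lower bound in $s$ uses an agreement constraint. We leave open whether this dependence can be reduced for plain context-free grammars with unique parse trees, and whether the rules can be recovered in time polynomial in the sample.

## A Example

We show that conformity, as defined in [Mur05, Definition 17], does not by itself determine a grammar. Lower-case letters stand for preterminals that generate one word each. A molecule records the category and the sequence of lexical meanings. Two grammars share the rules

$$S\to y\,B\mid z\,C,\qquad B\to a\,b\mid a\,d\mid e\,e,\qquad C\to b\,c\mid d\,c\mid f\,f.$$

In addition, $G_1$ has the rule $S\to B\,c$, and $G_2$ has the rule $S\to a\,C$. Take the sentences

$$abc,\ adc,\ yab,\ yad,\ yee,\ zbc,\ zdc,\ zff.$$

Their set $E_\sigma$ of subsyntagmas is the same in both grammars. So is $E_R$, if the three rules for $S$ are represented by $yab$, $zbc$ and $abc$.

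Both grammars are unambiguous. Both are normalized, since no right-hand side occurs inside another. Each rule for $S$ has exactly one specialization that preserves its representative, and that specialization loses $yad$, $zdc$ or $adc$. The other rules already consist of preterminals. Hence both grammars are conform w.r.t. $E_\sigma$. Yet only $G_1$ generates $eec$, and only $G_2$ generates $aff$.

The cause is that $S\to a\,b\,c$ has two overlapping generalizations, both of which increase coverage. Theorem 4 of [Mur05] must therefore be read with the hypothesis that every such step stays in the lattice of the target. Theorem 3 above needs no such hypothesis, and applies to both grammars.
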